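\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yh}{\widehat{\mathcal{Y}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\widehat{\mathcal{V}}}
\newcommand{\Z}{\mathcal{Z}}

\title{A Short Proof of the Error Bound for Causal Tensor Completion via a Hadamard Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor completion with inverse probability weights recovers counterfactual outcomes in longitudinal studies with sequential treatments. Gao, Chen, Zhang and Yang (2025) bounded the Frobenius error of this method through restricted strong convexity and empirical process theory. We give a short, elementary proof of their bound. Entrywise multiplication by an incoherent Tucker tensor is bounded in the tensor spectral norm. This reduces the error, deterministically, to the spectral norms of two random tensors, which Azuma's inequality controls. The bound obtained is slightly sharper and needs no mixing condition on the treatments. The original statement is false under a literal reading of some of its hypotheses. We show this by examples and state those hypotheses in the form that the original argument requires.
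\end{abstract}

\section{Introduction}

When treatments are assigned repeatedly, variables affected by one treatment may confound the next. Marginal structural models address this by inverse probability of treatment weighting (Robins et al., 2000), and their history-restricted version concerns only the last $k$ treatments (Neugebauer et al., 2007). The potential outcomes then form a tensor indexed by subject, time and treatment regime. Mandal and Parkes (2019) proposed to complete this tensor by weighted least squares and proved consistency for known weights. Gao et al.\ (2025) introduced a Tucker model with baseline covariates and estimated weights. Their main result, Theorem 1, is a non-asymptotic bound on the Frobenius error. Zhou et al.\ (2026) give a related bound for spatial data.

The proof of Gao et al.\ (2025), the only one we know of, follows the approach of Negahban and Wainwright (2012) and Klopp (2014) to matrix completion. Its central step is restricted strong convexity, a lower bound on the sampled squared error that holds uniformly over the model. That step takes peeling, symmetrization, Massart's form of Talagrand's inequality and a Rademacher complexity estimate. The noise is handled by a tensor Bernstein inequality and a mixing condition. Thirteen lemmas are used in all.

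Another line of work controls a sampling pattern through a single spectral norm; see Heiman et al.\ (2014), Chen and Li (2019) and Foucart et al.\ (2021) for matrices, and Harris and Zhu (2021) for tensors. Closest to our argument are the deterministic inequality of Chen and Li (2019) and its Tucker analogue in Tong et al.\ (2022), both used to study nonconvex methods under Bernoulli sampling. Our Lemma \ref{lem:det} is an inequality of this kind, and we claim no novelty for it. Its first part is a known comparison of tensor norms (Wang and Li, 2020). Its second part is the tensor form of Schur's bound for Hadamard products (Horn and Johnson, 1991, Section 5.5). We also borrow the net argument of Tomioka and Suzuki (2014) and the splitting of time modulo $k$ from Gao et al.\ (2025). Each of these steps is proved below.

This paper makes three contributions: 1) we observe that the incoherence condition of Gao et al.\ (2025) bounds exactly the quantity in Schur's inequality, so that a few lines of algebra replace the whole restricted strong convexity argument; 2) we obtain concentration from the martingale property of the weights, which removes the mixing condition; and 3) we separate the sieve approximation error from the estimation error, which shows precisely when the bound holds.

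Section \ref{sec:causal} sets out the causal assumptions, and Section \ref{sec:tensor} defines the estimator. Section \ref{sec:main} states the theorem and compares its hypotheses with the original ones. Section \ref{sec:disc} concludes. The examples and the proofs are in the Appendix.

\section{Causal framework for sequential treatments}\label{sec:causal}

\subsection{Notation and assumptions}

Subjects $i=1,\dots,N$ are independent, and their baseline covariates $X_{i,0}$ are regarded as fixed. At each time $t=1,\dots,T$ we record a binary treatment $A_{i,t}$, an outcome $Y_{i,t}$ and covariates $X_{i,t}$. The history before $A_{i,t}$ is $H_{i,t}=(X_{i,0:(t-1)},A_{i,1:(t-1)},Y_{i,1:(t-1)})$. There are $K=2^k$ regimes $l\in\{0,1\}^k$, and the regime received at time $t$ is $l_{i,t}=A_{i,(t-k+1):t}$. Treatments before time $1$ may be filled in by any convention.

\begin{assumption}[History restriction and consistency]\label{as:cons}
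The potential outcomes form a tensor $\Y\in\mathbb{R}^{N\times T\times K}$, and $Y_{i,t}=\Y_{i,t,l_{i,t}}$.
\end{assumption}

\begin{assumption}[Sequential randomization]\label{as:sra}
$A_{i,t}\perp\Y_{i,:,:}\mid H_{i,t}$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For some $\delta\in(0,1/2)$, the propensity score $e(H_{i,t})=\mathbb{P}(A_{i,t}=1\mid H_{i,t})$ lies in $[\delta,1-\delta]$ almost surely.
\end{assumption}

These correspond to Assumptions 1--4 of Gao et al.\ (2025). Assumption \ref{as:sra} is the usual condition of no unmeasured confounding. Their display of it lists potential outcomes only up to time $t$. Later times must be included for the weighted noise to have mean zero, as their proof requires; see Example \ref{ex:sra}. It is enough to include the regimes compatible with past treatment; see Section \ref{sec:compat}.

\subsection{Inverse probability weights}

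Let $\pi_{i,t}(1)=e(H_{i,t})$ and $\pi_{i,t}(0)=1-e(H_{i,t})$. The weight of an observation is
\[
w_{i,t}=\prod_{j=(t-k+1)\vee1}^{t}\pi_{i,j}(A_{i,j})^{-1},
\]
and $\widehat w_{i,t}>0$ denotes an estimate of it, which may depend on all the data. Throughout,
\[
p=p_{\min}=\delta^k,\qquad p_{\max}=(1-\delta)^k,\qquad n=N+T+K,\qquad m=N\wedge T.
\]
Note that $1\le w_{i,t}\le1/p$, $K\le1/p$, $NT\le mn$ and $n\ge4$.

\section{Tensor completion of the potential outcomes}\label{sec:tensor}

\subsection{Preliminaries}

We write $\odot$ for the entrywise (Hadamard) product and $\J$ for the all-ones tensor. Squares, absolute values and inequalities of tensors are entrywise. The spectral norm $\|\T\|$ is the maximum of $\langle\T,x\otimes y\otimes z\rangle$ over unit vectors $x,y,z$. Thus $\|\T\|\le\|\T\|_F$, and $|\T|\le\T'$ implies $\|\T\|\le\|\T'\|$. The largest absolute entry is $\|\T\|_{\max}$, and the mode-$j$ unfolding is $\M_j(\T)$. For a matrix, $\|U\|$ is the operator norm and $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row. The Tucker tensor $\G\times_1U_1\times_2U_2\times_3U_3$ is abbreviated to $[\![\G;U_1,U_2,U_3]\!]$.

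\subsection{Model and weighted loss}

The model is
\[
\Y=\Y^*+\E,\qquad \Y^*=[\![\G^*;U_1^*,U_2^*,U_3^*]\!],
\]
where $\Y^*$ is a fixed tensor of multilinear rank $(r_1,r_2,r_3)$. The entries of $\E$ are independent and sub-Gaussian: $\mathbb{E}\exp(u\E_{i,t,l})\le\exp(u^2\sigma^2/2)$ for all real $u$. They may be correlated with the time-varying covariates.

Let $\Phi\in\mathbb{R}^{N\times d_\Phi}$ contain sieve basis functions of the baseline covariates, and let $P$ be the orthogonal projection onto its column space. Let $\mathfrak S$ be the set of Tucker tensors with an $r_1\times r_2\times r_3$ core and $PU_1=U_1$. Define the weighted observation patterns
\[
\V_{i,t,l}=w_{i,t}\mathbf 1\{l=l_{i,t}\},\qquad \Vh_{i,t,l}=\widehat w_{i,t}\mathbf 1\{l=l_{i,t}\}.
\]
The estimator $\Yh$ solves
\begin{equation}\label{eq:loss}
\min_{\X\in\mathfrak S}L(\X),\qquad L(\X)=\langle\Vh,(\Y-\X)^2\rangle.
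\end{equation}
The member of $\mathfrak S$ nearest to $\Y^*$ is $\Y^\circ=[\![\G^*;PU_1^*,U_2^*,U_3^*]\!]$. The ranks enter the bound through
\[
\rho=\frac{(r_1\wedge d_\Phi)r_2r_3}{\max\{r_1\wedge d_\Phi,r_2,r_3\}}.
\]

\section{Statistical guarantee}\label{sec:main}

We begin with the conditions on the weights and on the sieve.

\begin{assumption}\label{as:ws}
There are constants $C_w$, $C_P$ and $C_s$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-2}$,
\[
\eta:=\max_{i,t}|\log(\widehat w_{i,t}/w_{i,t})|\le C_wk\sqrt{(\log n)/m}.
\]
\item[(b)] $\|PU_1^*\|_{2,\infty}\le C_P\|U_1^*\|_{2,\infty}$ and $\|(I-P)U_1^*\|\le C_s\sqrt{(\log n)/m}$.
\end{enumerate}
\end{assumption}

Gao et al.\ (2025) prove their theorem for weights from a sparse penalized logistic regression, whose regularity conditions form their Assumption A2. Lemma \ref{lem:logit} derives part (a) from a finite-sample form of those conditions. The rate in their Assumption 5(a) does not suffice alone; see Example \ref{ex:w}.

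The first inequality in part (b) follows from their Assumption A3(b). That assumption bounds the rows of $\Phi$ from above and the eigenvalues of $\Phi^\top\Phi/N$ from below, which gives
\begin{equation}\label{eq:lev}
\|P\|_{2,\infty}\le C_PN^{-1/2}.
\end{equation}
It remains to note that $\|PU_1^*\|_{2,\infty}\le\|P\|_{2,\infty}$ and $\|U_1^*\|_{2,\infty}\ge N^{-1/2}$ for orthonormal $U_1^*$.

The second inequality says that the approximation error is negligible, which is the purpose of their Assumption 5(b). They write $U_1^*=\Phi B+R+\Gamma$, where $R$ is the sieve remainder and $\Gamma$ is unexplained by the covariates, and they require $\|\Gamma\|=o(\sqrt{(\log n)/m})$. Their printed requirement on $d_\Phi$ fails to control $R$; see Example \ref{ex:sieve}. We therefore ask for the order $\sqrt{(\log n)/m}$ of the whole residual. By Remark \ref{rm:oracle}, any other condition that makes the conclusion true may be used in its place.

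\begin{assumption}[Incoherence]\label{as:inc}
$\Y^*=[\![\G^*;U_1^*,U_2^*,U_3^*]\!]$ belongs to the class $\mathfrak C$ of tensors $[\![\G;U_1,U_2,U_3]\!]$ in which $U_j$ has $r_j$ orthonormal columns and, with $(d_1,d_2,d_3)=(N,T,K)$,
\[
\|U_j\|_{2,\infty}^2\le\frac{\mu_0r_j}{d_j},\qquad
\|\M_j(\G)\|\le L_0\sqrt{\frac{NTK}{\mu_0^3r_1r_2r_3}},\qquad j=1,2,3.
\]
\end{assumption}

Necessarily $\mu_0\ge1$. Every $\X\in\mathfrak C$ satisfies
\begin{gather}
\|\M_1(\G)\|\prod_{j=1}^3\|U_j\|_{2,\infty}\le L_0,\label{eq:prod}\\
\|\X\|_F^2\le\min_jr_j\cdot\max_j\|\M_j(\G)\|^2\le L_0^2NTK.\label{eq:frob}
\end{gather}
This normalization of the core is the one used in Section A2.1.2 of Gao et al.\ (2025), and \eqref{eq:prod} is used in their Section A2.1.3. Their Assumption 6 prints the denominator $\mu_0^{3/2}(r_1r_2r_3)^{1/2}$ instead. For fixed $\mu_0$ and ranks, this only rescales $L_0$. Section \ref{sec:core} covers the printed version without rescaling. Like their proof, ours takes the estimator to lie in $\mathfrak C$.

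The proof starts from a difference of squares. Put $\Delta=\Yh-\Y^\circ$ and $\Sigma=\Yh+\Y^\circ-2\Y^*$. Then
\begin{equation}\label{eq:basic}
0\ge L(\Yh)-L(\Y^\circ)=\langle\Vh\odot(\Sigma-2\E),\Delta\rangle,
\end{equation}
and hence
\begin{equation}\label{eq:key}
\|\Yh-\Y^*\|_F^2-\|\Y^\circ-\Y^*\|_F^2=\langle\Sigma,\Delta\rangle
\le\big\langle2\Vh\odot\E-(\Vh-\J)\odot\Sigma,\ \Delta\big\rangle.
\end{equation}
The tensor $\Delta$ has low rank. By \eqref{eq:prod}, multiplication by $\Sigma$ enlarges spectral norms by at most a constant times $L_0$. So only $\|\Vh\odot\E\|$ and $\|\Vh-\J\|$ need to be bounded, and neither involves the estimator.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cons}--\ref{as:inc} hold, and let $\Yh\in\mathfrak C$ solve \eqref{eq:loss}. With probability at least $1-6n^{-2}$,
\begin{equation}\label{eq:main}
\frac{\|\Y^*-\Yh\|_F^2}{NT}\le\frac{Ck^2\rho}{p_{\min}^2}\,\frac{N\vee T}{NT}\,(\sigma^2\vee L_0^2)\log n,
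\end{equation}
where $C$ depends only on $C_w$, $C_P$ and $C_s$.
\end{theorem}

Since $p_{\max}\ge p_{\min}$, this implies the conclusion of Theorem 1 of Gao et al.\ (2025): with probability greater than $1-7n^{-2}$,
\[
\frac{\|\Y^*-\Yh\|_F^2}{NT}\le\frac{CL_0^2}{p_{\min}}\frac{\log n}{N}\ \vee\
\frac{C'k^2\rho}{p_{\min}^2}\,\frac{N\vee T}{NT}
\Big\{\sigma^2\Big(\frac{p_{\max}}{p_{\min}}\Big)^2\vee L_0^2\Big\}\log n.
\]
The first term and the factor $(p_{\max}/p_{\min})^2$ can thus be dropped, as can their mixing condition, Assumption A1.

\begin{remark}[Approximation error]\label{rm:oracle}
Let $b=\|\Y^\circ-\Y^*\|_F$. The second inequality of Assumption \ref{as:ws}(b) serves only to bound $b$. Without it, the proof gives, with the same probability,
\[
b\le\|\Yh-\Y^*\|_F\le b+Ckp^{-1}(\sigma\vee L_0)\sqrt{\rho(N\vee T)\log n}.
\]
The left inequality holds for every member of $\mathfrak S$. Up to constants, therefore, either of the two bounds above holds if and only if $b^2/(NT)$ satisfies it.
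\end{remark}

\begin{remark}[Constrained minimization]
Optimality is used only through $L(\Yh)\le L(\Y^\circ)$. Theorem \ref{thm:main} thus also covers the minimizer over $\mathfrak S\cap\mathfrak C$ whenever $\Y^\circ\in\mathfrak C$. In general, any member of $\mathfrak S\cap\mathfrak C$ can replace $\Y^\circ$ in the proof. Remark \ref{rm:oracle} then holds for that minimizer, with $b$ the distance from $\Y^*$ to $\mathfrak S\cap\mathfrak C$.
\end{remark}

\section{Discussion}\label{sec:disc}

In its restricted strong convexity step, the original proof uses \eqref{eq:prod} only to bound the entries of tensors in $\mathfrak C$. It then needs empirical process theory to obtain uniformity over the class. The same product also bounds the action of these tensors by entrywise multiplication, and this gives the uniformity directly. The treatment process and the noise enter only through two spectral norms, so the argument applies to other designs in which those norms can be bounded. As in Gao et al.\ (2025), the convergence of gradient descent to a minimizer is not addressed.

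\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19, 357--367.
\item Chen, J. and Li, X. (2019). Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{J. Mach. Learn. Res.}, 20. arXiv:1711.01742.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96, 1348--1360.
\item Foucart, S., Needell, D., Pathak, R., Plan, Y. and Wootters, M. (2021). Weighted matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Trans. Inform. Theory}, 67. arXiv:1910.13986.
\item Gao, C., Chen, H., Zhang, A. R. and Yang, S. (2025). Causal inference on sequential treatments via tensor completion. arXiv:2511.15866.
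\item Harris, K. D. and Zhu, Y. (2021). Deterministic tensor completion with hypergraph expanders. \emph{SIAM J. Math. Data Sci.}, 3. arXiv:1910.10692.
\item Heiman, E., Schechtman, G. and Shraibman, A. (2014). Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms}, 45, 306--317.
\item Horn, R. A. and Johnson, C. R. (1991). \emph{Topics in Matrix Analysis}. Cambridge University Press.
\item Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 20, 282--303.
\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16, 559--616.
\item Mandal, D. and Parkes, D. (2019). Weighted tensor completion for time-series causal inference. arXiv:1902.04646.
\item Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.}, 13, 1665--1697.
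\item Neugebauer, R., van der Laan, M. J., Joffe, M. M. and Tager, I. B. (2007). Causal inference in longitudinal studies with history-restricted marginal structural models. \emph{Electron. J. Stat.}, 1, 119--154.
\item Robins, J. M., Hern\'an, M. A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11, 550--560.
\item Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
\item Tong, T., Ma, C., Prater-Bennette, A., Tripp, E. and Chi, Y. (2022). Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{J. Mach. Learn. Res.}, 23. arXiv:2104.14526.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
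\item Wang, M. and Li, L. (2020). Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality. \emph{J. Mach. Learn. Res.}, 21(154).
\item Zhou, X., Reich, B. J. and Yang, S. (2026). Spatial causal tensor completion for multiple exposures and outcomes: an application to the health effects of PFAS pollution. arXiv:2603.16854.
\end{list}

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theexample}{A\arabic{example}}
\renewcommand{\theassumption}{A\arabic{assumption}}\setcounter{assumption}{0}

\section{Additional illustrations}

This section explains the form of the hypotheses. The proof of Theorem \ref{thm:main} does not use it.

\subsection{Examples}

Let $N=T\to\infty$, let all ranks and $\mu_0,L_0$ equal $1$, and let $\Phi$ be a column of ones. The entries of $\E$ are independent uniform signs. The claimed error bound then tends to zero.

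In the first two examples, $\Y^*=0$, $\widehat w_{i,t}\le4$, and $(NT)^{-1}\sum_{i,t}\widehat w_{i,t}Y_{i,t}\to1$ in probability by the law of large numbers. Since $\J/4\in\mathfrak S\cap\mathfrak C$, any minimizer satisfies
\[
-8\sqrt{NT}\,\|\Yh\|_F\le L(\Yh)-L(0)\le L(\J/4)-L(0)\le-\{1/4-o_{\mathbb P}(1)\}NT.
\]
So $\|\Yh-\Y^*\|_F/\sqrt{NT}\ge1/32-o_{\mathbb P}(1)$, and the claimed bound fails.

\begin{example}[Randomization]\label{ex:sra}
Take $k=2$. For $t<T$, let $A_{i,t}=1$ exactly when $\E_{i,t+1,(1,1)}=1$, and let $A_{i,T}$ be an independent fair coin. Each $A_{i,t}$ is a fair coin independent of the history and of all potential outcomes up to time $t$. Use the true weights, which equal $4$ for $t\ge2$. For these $t$, the observed outcome is $1$ under regime $(1,1)$ and is centered otherwise. Hence $\mathbb E(w_{i,t}Y_{i,t})=1$.
\end{example}

\begin{example}[Weights]\label{ex:w}
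Take $k=1$ and independent fair treatments, so that $w_{i,t}=2$. Put $\widehat w_{i,t}=2+Y_{i,t}$. Then $|\widehat w_{i,t}-w_{i,t}|=1=o(\sqrt{TN^{-1}\log n})$, as Assumption 5(a) of Gao et al.\ (2025) asks. But $\mathbb E(\widehat w_{i,t}Y_{i,t})=1$.
\end{example}

\begin{example}[Sieve]\label{ex:sieve}
Let half of the $X_{i,0}$ equal $1$ and half equal $-1$, and put $\Y^*_{i,t,l}=X_{i,0}$. Then $U_1^*$ is linear in the covariate and $\Gamma=0$. The other requirement in Assumption 5(b) of Gao et al.\ (2025) is $Td_\Phi^{-\tau}=o\{(N\vee T)\log n\}$, where $\tau$ is a smoothness exponent, and it holds with $d_\Phi=1$. But $\Y^*$ is orthogonal to $\mathfrak S$, so $\|\Yh-\Y^*\|_F^2\ge NTK$.
\end{example}

\subsection{Randomization for compatible regimes}\label{sec:compat}

Let $\Y_i^{[t]}$ consist of the potential outcomes of subject $i$, at all times, whose regimes do not conflict with $A_{i,1:(t-1)}$. Suppose only that $A_{i,t}\perp\Y_i^{[t]}\mid H_{i,t}$. Generate a new process by first drawing $\Y_{i,:,:}$. For $t=1,\dots,T$, draw $A_{i,t}$ with success probability $e(H_{i,t})$ and read off $Y_{i,t}$. Then draw $X_{i,t}$ from its original conditional law given $(\Y_i^{[t+1]},H_{i,t},A_{i,t},Y_{i,t})$.

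By induction, $(\Y_i^{[t]},H_{i,t})$ keeps its original law, and so do the observed data. The new process satisfies Assumption \ref{as:sra}. Theorem \ref{thm:main} therefore holds under the weaker condition.

\section{Proofs}

We use two textbook facts.
\begin{itemize}
\item If $\xi_j$ are martingale differences with $|\xi_j|\le c_j$ for constants $c_j$, then $\sum_j\xi_j>(2u\sum_jc_j^2)^{1/2}$ has probability at most $\exp(-u)$ (Azuma, 1967).
\item The unit sphere of $\mathbb R^d$ contains an $\epsilon$-net of at most $(1+2/\epsilon)^d$ points (Vershynin, 2018, Corollary 4.2.13).
\end{itemize}
The constant $C$ may change between lines and depends only on $C_w$, $C_P$ and $C_s$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $a=\|\Yh-\Y^*\|_F$ and $b=\|\Y^\circ-\Y^*\|_F$, and note that $(N\vee T)/(NT)=1/m$. By \eqref{eq:frob}, $a^2/(NT)\le4L_0^2/p$. This already gives \eqref{eq:main} if $m\le K$ or $m\le C_w^2k^2\log n$. We may therefore assume that $n\le3(N\vee T)$, and that $\eta\le1$ on the event in Assumption \ref{as:ws}(a).

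\paragraph{Step 1} Reduce the error to two spectral norms.

\begin{lemma}\label{lem:det}
Let $\T\in\mathbb R^{N\times T\times K}$.
\begin{enumerate}
\item[(a)] If two of the three unfoldings of a tensor $\X$ have ranks at most $q$ and $q'$, then $|\langle\T,\X\rangle|\le\sqrt{qq'}\,\|\T\|\,\|\X\|_F$.
\item[(b)] If $\X=[\![\G;U_1,U_2,U_3]\!]$ with arbitrary factors, then $\|\T\odot\X\|\le\|\T\|\,\|\M_1(\G)\|\prod_j\|U_j\|_{2,\infty}$.
\end{enumerate}
\end{lemma}

By part (b), \eqref{eq:prod} and Assumption \ref{as:ws}(b), we have $\|(\Vh-\J)\odot\Sigma\|\le(3+C_P)L_0\|\Vh-\J\|$. The multilinear rank of $\Delta$ is at most $2(r_1\wedge d_\Phi,r_2,r_3)$, and $\|\Delta\|_F\le a+b$. Apply part (a) to \eqref{eq:key}, with the two smallest of these ranks, and cancel $a+b$ from $a^2-b^2$. This gives
\begin{equation}\label{eq:det}
a\le b+2\sqrt\rho\,\big\{2\|\Vh\odot\E\|+(3+C_P)L_0\|\Vh-\J\|\big\}.
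\end{equation}

\paragraph{Step 2} Bound the spectral norms for the true weights. Put $\Z=\V-\J$.

\begin{lemma}\label{lem:spec}
With probability at least $1-5n^{-2}$,
\[
\|\E\|\le6\sigma\sqrt n,\qquad
\|\Z\|\le\frac{8\sqrt{kn}}p,\qquad
\|\Z\odot\E\|\vee\big\|\Z\odot|\E|\big\|\le\frac{26\sigma\sqrt{kn\log n}}p.
\]
\end{lemma}

From now on we work on this event and the event in Assumption \ref{as:ws}(a). Their intersection has probability at least $1-6n^{-2}$.

\paragraph{Step 3} Pass to the estimated weights. Since $\eta\le1$, we have $|\Vh-\V|\le2\eta\V$. Hence, for any tensor $\F$,
\[
\|(\Vh-\V)\odot\F\|\le2\eta\big\|\V\odot|\F|\big\|\le2\big\|\Z\odot|\F|\big\|+2\eta\|\F\|_F.
\]
We use this with $\F=\J$ and $\F=\E$. Here $\|\J\|_F\le\sqrt{Kmn}$. Lemma \ref{lem:det}(a) with $\T=\X=\E$ gives $\|\E\|_F\le\sqrt{Km}\,\|\E\|\le6\sigma\sqrt{Kmn}$. Also $\eta\sqrt{Kmn}\le C_wk\sqrt{Kn\log n}$ and $\V\odot\E=\E+\Z\odot\E$. As $K\le1/p$, we obtain
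\begin{equation}\label{eq:norms}
\|\Vh-\J\|\le\frac{Ck\sqrt{n\log n}}p,\qquad
\|\Vh\odot\E\|\le\frac{Ck\sigma\sqrt{n\log n}}p.
\end{equation}
Finally, Assumption \ref{as:ws}(b) and \eqref{eq:frob} give
\begin{equation}\label{eq:bias}
b=\|(I-P)U_1^*\M_1(\G^*)\|_F\le\|(I-P)U_1^*\|\,\|\Y^*\|_F\le C_sL_0\sqrt{Kn\log n}.
\end{equation}
Substitution in \eqref{eq:det} yields $a\le Ckp^{-1}(\sigma\vee L_0)\sqrt{\rho n\log n}$. Squaring and using $n\le3(N\vee T)$ proves \eqref{eq:main}. \qed

\subsection{Proof of Lemma \ref{lem:det}}

Let matrices $B_1,B_2,B_3$ have columns $u_{jj'}$, $v_j$ and $v'_{j'}$, respectively. By the definition of the spectral norm and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big|\Big\langle\T,\sum_{j,j'}u_{jj'}\otimes v_j\otimes v'_{j'}\Big\rangle\Big|
\le\|\T\|\sum_{j,j'}\|u_{jj'}\|\|v_j\|\|v'_{j'}\|
\le\|\T\|\,\|B_1\|_F\|B_2\|_F\|B_3\|_F.
\end{equation}

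(a) By symmetry, take the two modes to be $2$ and $3$. Expand $\X$ as in \eqref{eq:cs}, with $B_2$ and $B_3$ orthonormal bases for the column spaces of these unfoldings. Then $\|B_1\|_F=\|\X\|_F$, $\|B_2\|_F\le\sqrt q$ and $\|B_3\|_F\le\sqrt{q'}$.

(b) For unit vectors $x,y,z$, we have $\langle\T\odot\X,x\otimes y\otimes z\rangle=\langle\T,\X\odot(x\otimes y\otimes z)\rangle$. The last tensor has the form in \eqref{eq:cs} with
\[
B_1=\operatorname{diag}(x)U_1\M_1(\G),\qquad B_2=\operatorname{diag}(y)U_2,\qquad B_3=\operatorname{diag}(z)U_3.
\]
The claim follows because $\|\operatorname{diag}(x)U\|_F\le\|U\|_{2,\infty}$ for every unit vector $x$. \qed

\subsection{Proof of Lemma \ref{lem:spec}}

Each fiber of $\Z$ satisfies $\|\Z_{i,t,:}\|^2=(w_{i,t}-1)^2+K-1\le p^{-2}$. For $t\ge k$ and $l=(a_{t-k+1},\dots,a_t)$,
\[
\V_{i,t,l}=\prod_{j=t-k+1}^t\frac{\mathbf 1\{A_{i,j}=a_j\}}{\pi_{i,j}(a_j)}.
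\]
The $j$th factor is a function of $H_{i,j+1}$. By Assumption \ref{as:sra} and the independence of subjects, it has mean one given $(\E,H_{i,j})$. Integrating out the factors from last to first gives
\begin{equation}\label{eq:mart}
\mathbb E(\Z_{i,t,:}\mid\E,H_{i,t-k+1})=0,\qquad t\ge k.
\end{equation}

Condition on $\E$, which keeps the subjects independent, and let $\F$ be one of $\J$, $\E$ and $|\E|$. Fix unit vectors $x,y,z$ and put $\Q=\F\odot(x\otimes y\otimes z)$, so that $\|\Q\|_F\le\|\F\|_{\max}$. Then $\langle\Z\odot\F,x\otimes y\otimes z\rangle$ is the sum of the terms
\[
\xi_{i,t}=\langle\Z_{i,t,:},\Q_{i,t,:}\rangle,\qquad|\xi_{i,t}|\le\|\Q_{i,t,:}\|/p.
\]

Split the terms with $t\ge k$ into $k$ groups according to $t$ modulo $k$. List each group subject by subject, in order of time. Given $\E$, the history $H_{i,t-k+1}$ determines $\xi_{i,t'}$ for all $t'\le t-k$. So \eqref{eq:mart} makes each group a martingale difference sequence. Let $q_j^2$ be the sum of $\|\Q_{i,t,:}\|^2$ over group $j$. By Azuma's inequality, that group sums to at most $\sqrt{8n}\,q_j/p$, except with probability $\exp(-4n)$.

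By Cauchy--Schwarz, $\sum_jq_j\le\sqrt k\,\|\Q\|_F$, and the terms with $t<k$ sum to at most $\sqrt{kN}\,\|\Q\|_F/p$. Therefore
\[
\mathbb P\big\{\langle\Z\odot\F,x\otimes y\otimes z\rangle>4\sqrt{kn}\,\|\F\|_{\max}/p\ \big|\ \E\big\}\le k\exp(-4n).
\]
Unconditionally, $\langle\E,x\otimes y\otimes z\rangle$ is sub-Gaussian with parameter $\sigma$. It exceeds $3\sigma\sqrt n$ with probability at most $\exp(-4n)$.

Choose $1/6$-nets of the three unit spheres, giving at most $13^n$ triples. Moving $x,y,z$ one at a time to nearest net points changes $\langle\T,x\otimes y\otimes z\rangle$ by at most $\|\T\|/2$ in total. Thus $\|\T\|$ is at most twice the maximum over these triples. By a union bound, each of the four inequalities
\[
\|\E\|\le6\sigma\sqrt n,\qquad\|\Z\odot\F\|\le8\sqrt{kn}\,\|\F\|_{\max}/p\quad(\F=\J,\E,|\E|)
\]
fails with probability at most $13^nk\exp(-4n)\le n4^{-n}\le n^{-2}$. Lastly, $\|\E\|_{\max}\le\sigma\sqrt{10\log n}$ except with probability $2NTKn^{-5}\le n^{-2}$. \qed

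\subsection{Weights under penalized logistic modeling}

Put $h_{i,t}=(1,H_{i,t})$ and suppose that $e(H_{i,t})=\operatorname{expit}(h_{i,t}^\top\alpha_t^*)$. Let $\ell_t$ be the average negative log-likelihood at time $t$. The fitted coefficients $\widehat\alpha_t$ minimize $\ell_t(\alpha)+\sum_j\operatorname{pen}_\lambda(|\alpha_j|)$, where the sum omits the intercept. Here $\operatorname{pen}_\lambda$ is the SCAD penalty of Fan and Li (2001). It is nondecreasing, equals $\lambda u$ for $u\le\lambda$, and equals $2.35\lambda^2$ for $u\ge3.7\lambda$. The weights $\widehat w_{i,t}$ use the fitted propensity scores. Let $I_t$ index the intercept and the nonzero slopes of $\alpha_t^*$.

\begin{assumption}\label{as:logit}
There are positive constants $M,c_0,s$, and a constant $C_1$ sufficiently large in terms of $M$ and $c_0$, such that for every $t$:
\begin{enumerate}
\item[(a)] $\max_i\|h_{i,t}\|_\infty\le M$ and $N^{-1}\sum_ih_{i,t}h_{i,t}^\top\succeq c_0I$;
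\item[(b)] the minimization is over a set that contains $\alpha_t^*$ and on which $\max_i|h_{i,t}^\top\alpha|\le M$;
\item[(c)] $|I_t|\le s$, and the nonzero slopes of $\alpha_t^*$ are at least $C_1\lambda$ in absolute value;
\item[(d)] either $\widehat\alpha_t$ vanishes outside $I_t$, or $\lambda\ge C_1\sqrt{(\log n)/N}$.
\end{enumerate}
\end{assumption}

Parts (a)--(c) express the boundedness, eigenvalue, compactness and sparsity conditions of Gao et al.\ (2025), and their condition $\lambda\to0$, in finite-sample form. The first alternative in (d) describes the sparse local minimizer that their proof analyzes. The second dispenses with correct variable selection. The proof below is the usual basic inequality for penalized estimators (see, e.g., Loh and Wainwright, 2015).

\begin{lemma}\label{lem:logit}
Under Assumption \ref{as:logit}, $\eta\le C_wk\sqrt{(\log n)/N}$ with probability at least $1-n^{-2}$, where $C_w$ depends only on $M,c_0,s$. In particular, Assumption \ref{as:ws}(a) holds.
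\end{lemma}

\begin{proof}
Let $\gamma=M\sqrt{8(\log n)/N}$. Each coordinate of $\nabla\ell_t(\alpha_t^*)$ is an average of $N$ independent centered variables bounded by $M$. By (a), there are at most $N$ coordinates for each $t$. Azuma's inequality gives $\max_t\|\nabla\ell_t(\alpha_t^*)\|_\infty\le\gamma$, except with probability $2NTn^{-4}\le n^{-2}$.

On this event, fix $t$ and put $v=\widehat\alpha_t-\alpha_t^*$ and $c=c_0\operatorname{expit}'(M)/4$. By (a), (b) and Taylor's theorem,
\[
\ell_t(\widehat\alpha_t)-\ell_t(\alpha_t^*)\ge-\gamma\|v\|_1+2c\|v\|^2.
\]
Let $g_j$ be the penalty on $\widehat\alpha_{t,j}$ minus the penalty on $\alpha^*_{t,j}$. For $j\in I_t$, either $g_j=0$, or else $|v_j|\ge(C_1-3.7)\lambda$ and $g_j\ge-2.35\lambda^2$. In both cases $g_j+cv_j^2\ge0$. For $j\notin I_t$, considering $|v_j|\le\lambda$ and $|v_j|>\lambda$ separately gives $g_j+cv_j^2\ge(1\wedge c)\lambda|v_j|$, which is at least $2\gamma|v_j|$ by (d).

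Optimality of $\widehat\alpha_t$ now yields
\[
0\ge-\gamma\|v\|_1+c\|v\|^2+2\gamma\sum_{j\notin I_t}|v_j|
\ge\gamma\|v\|_1+c\|v\|^2-2\gamma\sqrt s\,\|v\|
\ge\gamma\|v\|_1-s\gamma^2/c.
\]
So $\|v\|_1\le s\gamma/c$. The functions $u\mapsto\log\operatorname{expit}(\pm u)$ are $1$-Lipschitz, and a weight has at most $k$ factors. Hence $\eta\le kMs\gamma/c$.
\end{proof}

\subsection{The other normalization of the core}\label{sec:core}

This section matters only if the denominator in Assumption \ref{as:inc} is taken to be $\mu_0^{3/2}(r_1r_2r_3)^{1/2}$, and $C$ is not allowed to depend on $\mu_0$ or the ranks. Assume \eqref{eq:lev}, which follows from the regularity conditions of Gao et al.\ (2025). We show that \eqref{eq:main} still holds, with probability greater than $1-7n^{-2}$.

The bound \eqref{eq:frob} remains valid. So do the initial reductions in Section \ref{sec:proof} and the bounds \eqref{eq:norms} and \eqref{eq:bias}. We may also assume $Np\ge40C_P^2\log n$, since otherwise $a^2/(NT)\le4L_0^2/p$ suffices.

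We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $\beta$ and their sum has mean $I$, then the sum has an eigenvalue at most $1/2$ with probability at most $d\exp\{-1/(8\beta)\}$. Let $\phi_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of the range of $P$. By \eqref{eq:mart}, the inequality applies to $\sum_i\V_{i,t,l}\phi_i\phi_i^\top$ for $t\ge k$, with $\beta=C_P^2/(Np)$. Except with probability $NTKn^{-5}<n^{-2}$, it follows that
\[
\|\Delta_{:,t,l}\|^2\le2\sum_i\V_{i,t,l}\Delta_{i,t,l}^2\qquad\text{for all }t\ge k\text{ and all }l.
\]
Every multilinear rank satisfies $r_2\le r_1r_3$. Hence each time slice of $\Yh$ or $\Y^*$ has Frobenius norm at most $\|U_2\|_{2,\infty}\|\M_2(\G)\|\le L_0\sqrt{NK}$, and so does each time slice of $\Y^\circ$. Since $\V\le3\Vh$,
\[
\|\Delta\|_F^2\le6\langle\Vh,\Delta^2\rangle+4kL_0^2NK.
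\]

Now put $\Sigma=\Delta-2(\Y^*-\Y^\circ)$ in \eqref{eq:basic}. The inequalities $2uv\le u^2/2+2v^2$ and $\Vh\le3\J/p$, together with Lemma \ref{lem:det}(a), give
\[
\langle\Vh,\Delta^2\rangle\le8\sqrt\rho\,\|\Vh\odot\E\|\,\|\Delta\|_F+12b^2/p.
\]
Thus $\|\Delta\|_F^2\le C(\rho\|\Vh\odot\E\|^2+b^2/p+kL_0^2NK)$. Combining this with \eqref{eq:norms}, \eqref{eq:bias} and $a\le b+\|\Delta\|_F$ proves \eqref{eq:main}. \qed

\end{document}
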